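# A Direct Proof of Consistency for Mixed Observability Predictive State Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixed observability predictive state representation (MO-PSR) of Ong, Grinberg, and Pineau learns one small set of parameters for each value of a fully observed variable. Its main guarantee is consistency: given exact statistics, the learned model predicts every action-observation sequence correctly. The original proof converts each parameter into its counterpart in a transformed PSR, and then invokes the consistency theorem for that model. In this paper we replace both stages with one dimension count, which shows that each learned operator appends a step to the history. The proof uses no earlier result on spectral learning. It covers the original setting in full, as well as cases where the transformed PSR is inconsistent. We also recover the accompanying bound on model dimension from a single equation.

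## Introduction

A learning algorithm for dynamical systems should, at the very least, return a correct model when its input statistics are exact. For spectral algorithms, this is usually shown by fixing a model already known to be correct, and checking that the learned parameters differ from it by a change of basis (Hsu, Kakade, and Zhang 2009; Boots, Siddiqi, and Gordon 2010).

This approach is awkward for *mixed observability* systems, in which part of the state is seen without noise. For such systems, Ong, Grinberg, and Pineau (2013), henceforth OGP, introduced the MO-PSR, which sorts histories by the last value of the fully observed variable and gives each class its own state space. They show that the model makes the same predictions as an ordinary predictive state representation (PSR). They also bound the dimension of each state space by the number of hidden states (their Theorem 1). The second result has a short proof, but the first requires a comparison of many small state spaces with the single large one of a transformed PSR (TPSR). The comparison occupies their equations (6)–(15), involves identities valid only on certain subspaces, and rests on the TPSR consistency theorem.

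Our contribution is a proof of consistency that needs no reference model. We attach a vector $\phi(h)$ to each history $h$, and show that the learned operator for a step $\sigma$ sends $\phi(h)$ to $\phi(h\sigma)$. The argument comes down to the fact that $r$ independent vectors in an $r$-dimensional space form a basis. We then verify that our hypothesis follows from those of OGP, prove their dimension bound, and give an example which our theorem covers and theirs does not. As in OGP, all statements concern exact probabilities.

## Technical Background

We consider a system with finite action set $\mathcal A$ and finite observation set $\mathcal O$. A *step* $\sigma=a\mathbf o$ is an action followed by an observation. Histories and tests are finite sequences of steps, and $\epsilon$ is the empty sequence. Let $p(w)$ be the probability of seeing the observations in $w$ when its actions are executed from the start. A history $h$ is *possible* if $p(h)>0$, in which case $p(\tau|h)=p(h\tau)/p(h)$. Otherwise $p(h\tau)=0$ for all $\tau$. For a set of tests $\mathcal T$, we write $p(h\mathcal T)$ for the column vector with entries $p(h\tau)$, $\tau\in\mathcal T$.

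The system-dynamics matrix $\mathcal D$ has entries $p(\tau|h)$, with a row for every possible history and a column for every test (Singh, James, and Rudary 2004). We assume that its rank is finite. Including the empty test affects none of the ranks of $\mathcal D$ or its row blocks, since $p(h)=\sum_{\mathbf o}p(ha\mathbf o)$ for any action $a$.

For learning, we fix a set of tests $\mathcal T$, a set $\mathcal H$ of nonempty possible histories, and a sampling distribution $\omega$ that is positive on $\mathcal H$. The initial state of the model is the mixture of histories given by $\omega$. The correct prediction for $w=\sigma_1\cdots\sigma_t$ is therefore

$$\bar p(w)=\sum_{h\in\mathcal H}\omega(h)\,p(w|h)=\sum_{h\in\mathcal H}c_h\,p(hw),\qquad c_h=\frac{\omega(h)}{p(h)}. \tag{1}$$

This is also the PSR prediction. Indeed, a PSR with core tests $Q$ has parameters defined by

$$M_\sigma\, p(hQ)=p(h\sigma Q),\qquad m_\infty^\top M_\sigma\, p(hQ)=p(h\sigma),\qquad m_0=\sum_{h\in\mathcal H}c_h\,p(hQ),$$

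and these give $m_\infty^\top M_{\sigma_t}\cdots M_{\sigma_1}m_0=\bar p(w)$.

## Exact prediction in mixed observability dynamical systems

Observations now have the form $\mathbf o=[o^x,o^y]$, where $o^x\in\mathcal O^x$ is the fully observed variable. The *type* of a step is its value of $o^x$, and the type of a nonempty history is that of its last step. Let $\mathcal H_i$ be the set of histories of type $i$ in $\mathcal H$, and let $\mathcal D_i$ consist of all rows of $\mathcal D$ of type $i$.

Each test $\tau$ defines a function $h\mapsto p(h\tau)$ on the set of all histories of type $i$. Let $W_i$ be the span of these functions, over all tests. They are the columns of $\mathcal D_i$, after rescaling the rows and adding zero rows for impossible histories. Thus

$$\dim W_i=\operatorname{rank}\mathcal D_i .$$

### MO-PSR learning algorithm

We recall the algorithm of OGP. The reader may take $\mathcal T$ and $\mathcal H$ to be finite for now; the infinite case is treated after the proof.

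1. For any test $\tau$, let $P_{\tau,\mathcal H_i}$ be the row vector of joint probabilities $\omega(h)p(\tau|h)=c_h\,p(h\tau)$, for $h\in\mathcal H_i$. Form
   - the matrix $P_i=P_{\mathcal T,\mathcal H_i}$, with rows $P_{\tau,\mathcal H_i}$ for $\tau\in\mathcal T$;
   - the matrices $P_{\mathcal T,\sigma,\mathcal H_i}$, with rows $P_{\sigma\tau,\mathcal H_i}$ for $\tau\in\mathcal T$;
   - the row vector $P_{\mathcal H_i}^\top=P_{\epsilon,\mathcal H_i}$, whose entries sum to $\mathbf p_i=\omega(\mathcal H_i)$.

2. Let $r_i=\operatorname{rank}P_i$, and let $U_i$ hold the $r_i$ left singular vectors of $P_i$ with nonzero singular values. Since $U_i^\top P_i$ has full row rank, its pseudoinverse $G_i=(U_i^\top P_i)^\dagger$ satisfies
$$U_i^\top P_i\,G_i=I. \tag{2}$$

3. With $j$ denoting the type of $\sigma$, and $\mathbf 1$ the all-ones vector, set
$$B^i_\sigma=U_j^\top P_{\mathcal T,\sigma,\mathcal H_i}G_i,\qquad (b^i_\infty)^\top=P_{\mathcal H_i}^\top G_i,\qquad \mathbf p_i\,b_0^i=U_i^\top P_i\mathbf 1 .$$

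If $r_i=0$, the corresponding matrices are empty, and products through them are zero.

### Predictions

Let $w=\sigma_1\cdots\sigma_t$, $t\ge1$, have steps of types $i_1,\dots,i_t$, and write $B^i_w=B^{i_{t-1}}_{\sigma_t}\cdots B^{i_1}_{\sigma_2}B^{i}_{\sigma_1}$. The MO-PSR prediction for $w$ is

$$\sum_{i\in\mathcal O^x}\mathbf p_i\,(b^{i_t}_\infty)^\top B^i_w\,b_0^i. \tag{3}$$

### Consistency results

OGP assume that the training matrices fully describe the system. We need only the following form of this assumption:

$$r_i=\operatorname{rank}\mathcal D_i\quad\text{for every } i. \tag{R}$$

For any history $h$ of type $i$, whether or not it lies in $\mathcal H$, define

$$\phi(h)=U_i^\top p(h\mathcal T).$$

The columns of $U_i^\top P_i$ are then the vectors $c_h\phi(h)$, for $h\in\mathcal H_i$.

**Lemma 1.** *Assume (R). For every test $\tau$ and every history $h$ of type $i$,*
$$P_{\tau,\mathcal H_i}\,G_i\,\phi(h)=p(h\tau).$$

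*Proof:* The $r_i$ coordinates of $\phi$, as functions on histories of type $i$, belong to $W_i$. They are linearly independent, because the rows of $U_i^\top P_i$ are. By (R) they form a basis of $W_i$, so there is a vector $m$ such that $p(h\tau)=m^\top\phi(h)$ for all $h$ of type $i$. Multiplying by $c_h$ for $h\in\mathcal H_i$ gives $P_{\tau,\mathcal H_i}=m^\top U_i^\top P_i$. Hence $P_{\tau,\mathcal H_i}G_i=m^\top$, by (2). ∎

**Theorem 1 (Consistency).** *Assume (R). For every nonempty sequence $w$, the MO-PSR prediction (3) equals the PSR prediction $\bar p(w)$.*

*Proof:* Let $h$ have type $i$ and let $\sigma$ have type $j$. Applying Lemma 1 to the tests $\sigma\tau$ with $\tau\in\mathcal T$, and to the empty test, we get

$$B^i_\sigma\,\phi(h)=U_j^\top p(h\sigma\mathcal T)=\phi(h\sigma),\qquad (b^i_\infty)^\top\phi(h)=p(h). \tag{4}$$

Using the first identity $t$ times and then the second,

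$$(b^{i_t}_\infty)^\top B^i_w\,\phi(h)=p(hw). \tag{5}$$

Since $\mathbf p_ib_0^i=\sum_{h\in\mathcal H_i}c_h\phi(h)$, the prediction (3) is $\sum_{h\in\mathcal H}c_h\,p(hw)=\bar p(w)$. ∎

This completes the proof of consistency. Equation (4) also identifies the normalized state that the MO-PSR tracks. Whenever $\bar p(w)>0$,

$$b_t=\frac{\sum_i\mathbf p_iB^i_wb^i_0}{(b^{i_t}_\infty)^\top\sum_i\mathbf p_iB^i_wb^i_0}=\frac{U_{i_t}^\top\,\bar p(w\mathcal T)}{\bar p(w)} .$$

The proof uses only one property of types, namely that $\sigma$ determines the type of $h\sigma$. If all steps are given the same type, the algorithm becomes the TPSR algorithm. So the same proof shows that the TPSR predicts $\bar p(w)$ under its usual condition $\operatorname{rank}P_{\mathcal T,\mathcal H}=\operatorname{rank}\mathcal D$, where $P_{\mathcal T,\mathcal H}$ is formed by placing the $P_i$ side by side. The agreement of MO-PSR and TPSR predictions, which OGP prove first, now follows as a consequence.

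### Generality of the rank condition

We next confirm that assuming (R) loses nothing. Note that $r_i\le\operatorname{rank}\mathcal D_i$ always holds, since $P_i^\top$ is a submatrix of $\mathcal D_i$ with rescaled rows.

**All tests and histories.** OGP define their matrices over all tests and histories. In that case $P_i^\top$ is the whole of $\mathcal D_i$, with rows rescaled by $\omega(h)>0$, and (R) is automatic.

For infinite matrices, the algorithm presupposes that the singular value decompositions exist, and our proof then applies unchanged. Under (R), the vectors $p(h\mathcal T)$ for $h$ of type $i$ span a space of dimension at most $r_i$ which contains the columns of $P_i$. They therefore lie in the column space of $P_i$, so $\phi(h)$ is defined. Each series in the proof has its terms in a finite-dimensional space of functions. Such a space is closed under pointwise limits, and linear maps on it commute with those limits. Finally, $\sum_h c_h\phi(h)$ converges absolutely, because each coordinate of $c_h\phi(h)$ is a fixed finite combination of terms $c_h\,p(h\tau)\le\omega(h)$.

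**Restricted tests and histories.** For smaller sets $\mathcal T$ and $\mathcal H$, the derivation of OGP uses the following two facts, among others.

- (a) $\operatorname{rank}P_{\mathcal T,\mathcal H}=\operatorname{rank}\mathcal D$. This is the hypothesis of the TPSR theorem that they invoke.
- (b) If $\sigma$ has type $j$, the columns of each $P_{\mathcal T,\sigma,\mathcal H_i}$ lie in the column space of $P_j$. This is what permits the insertion of $U_jU_j^\top$ in their equation (9).

Together these imply (R). Let $d_h$ be the function $\tau\mapsto p(h\tau)$ on all tests, and let $V$ be the span of the $d_h$ over all histories. By (a), the $d_h$ with $h\in\mathcal H$ already span $V$, and restriction to $\mathcal T$ is injective on $V$. Take any history $g\sigma$ of type $j$, and write $d_g=\sum_{h\in\mathcal H}\lambda_hd_h$. Evaluating at the tests that begin with $\sigma$ gives $d_{g\sigma}=\sum_{h\in\mathcal H}\lambda_hd_{h\sigma}$. By (b), the restriction of this function to $\mathcal T$ lies in the column space of $P_j$. Restriction thus embeds the row space of $\mathcal D_j$ in a space of dimension $r_j$, which proves (R).

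**Necessity.** Suppose that (5) holds for all $h$ and $w$, that is, the model predicts correctly from every history. Then the $r_i$ coordinates of $\phi$ span $W_i$, so (R) holds. Condition (R) is therefore equivalent to exact prediction from every history.

## Complexity Analysis

### Model Complexity

**Rank of system-dynamics matrices.** A mixed observability Markov decision process (MOMDP) has a Markov state $(x,y)\in\mathcal X\times\mathcal Y$, and the observation at each step reveals the new value of $x$ through $o^x=x$ (Ong et al. 2010). The following is Theorem 1 of OGP. It does not require (R).

**Theorem 2 (Dimension).** *If the system can be modelled as a MOMDP with hidden component $y\in\mathcal Y$, then $\operatorname{rank}\mathcal D_i\le|\mathcal Y|$ for every $i$.*

*Proof:* Let $\alpha_y(h)$ be the probability of seeing the observations of $h$ and ending with hidden component $y$, when the actions of $h$ are executed. If $h$ has type $i$, the Markov property gives

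$$p(h\tau)=\sum_{y\in\mathcal Y}p(\tau|i,y)\,\alpha_y(h).$$

So $W_i$ lies in the span of the $|\mathcal Y|$ functions $\alpha_y$. ∎

**Size of model representation.** It follows that $r_i\le|\mathcal Y|$. The parameters $b_0^i$, $b_\infty^i$ and $B^i_\sigma$ therefore have at most

$$2|\mathcal O^x||\mathcal Y|+|\mathcal O^x||\mathcal A||\mathcal O||\mathcal Y|^2$$

entries in total, which is the bound given by OGP.

## An Illustrative Example

We show that Theorem 1 reaches cases that no comparison with the TPSR learned from the same statistics can reach.

### Method and Evaluation

Consider a system with one action, no hidden component, and observations $\{1,2\}$. The first observation is uniform, and each later one repeats its predecessor with probability $2/3$. We write sequences by their observations alone. Take $\mathcal H=\{1,2\}$ with $\omega$ uniform, and use the single test $\mathcal T=\{1\}$. We evaluate both models on two sequences, whose correct predictions are

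$$\bar p(112)=\tfrac12\cdot\tfrac23\cdot\tfrac13=\tfrac19,\qquad \bar p(121)=\tfrac12\cdot\tfrac13\cdot\tfrac13=\tfrac1{18}.$$

### Results

Here $P_1=(1/3)$ and $P_2=(1/6)$ have rank one, and each $\mathcal D_i$ has rank at most one by Theorem 2. So (R) holds, and the MO-PSR is exact on all sequences.

The TPSR is built from $P_{\mathcal T,\mathcal H}=(1/3\;\;1/6)$, so its operators are scalars. They commute, and the TPSR must assign the same value to $112$ and $121$. It is therefore wrong on at least one of them. This does not contradict OGP, since (a) fails here. It shows that (R) is strictly weaker than their assumptions.

## Final Discussion

We have shown that the consistency of the MO-PSR follows from a dimension count and the right-inverse identity (2). The proof of OGP is the only earlier one that we know for this result. Compared with it, we dispense with the global singular vectors, the three conversions between MO-PSR and TPSR parameters, the tracking of the subspaces on which they hold, and the TPSR theorem itself. For the dimension bound the gain is small. Our proof uses the same idea as OGP, and merely avoids factoring through all $|\mathcal X||\mathcal Y|$ states and then discarding zero columns.

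The ingredients of the argument are well known, and what we add is their direct application to the MO-PSR formulas. Up to scaling, $\phi(h)$ is the representation of a history proposed by OGP. Expressing every test in a basis of the column space is the core-test argument for PSRs (Littman, Sutton, and Singh 2002; Singh, James, and Rudary 2004), which goes back to realization theory for automata (Carlyle and Paz 1971; Fliess 1974). The closest construction is the memory-PSR (James, Wolfe, and Singh 2005), which uses separate core tests for each class of histories, with updates that pass between classes. Lemma 1 is a form of the skeleton decomposition of a low-rank matrix (see Goreinov, Tyrtyshnikov, and Zamarashkin 1997). It can also be read as saying that a noiseless regression recovers its coefficients. This view of spectral learning is developed by Hefny, Downey, and Gordon (2015), and is used with side information about the state by Jiang, Kulesza, and Singh (2018).

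Short proofs are also available for models with a single state space. Johnson (2012) gives one for hidden Markov models, working from their latent parameters. Denis, Gybels, and Habrard (2014) give one for weighted automata that, like ours, needs no reference model. It uses shift matrices and an orthogonal projection over the set of all suffixes. Neither treats operators between different state spaces. The proof given here does so without latent parameters, shift matrices or projections, and allows any tests and histories that satisfy (R).
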